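# The Ziv-Zakai Bound in Compressed Sensing with I.I.D. Inputs: A Single-Letter Limit and a Missed Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ziv-Zakai bound (ZZB) on the minimum mean squared error (MMSE) holds for arbitrary inputs, tensorizes, and is tight for mixed inputs in weak Gaussian noise. This paper determines what remains of these properties when an i.i.d. input of finite variance is observed through a large matrix in Gaussian noise. For a class of incoherent matrices that includes the Gaussian ensemble, the ZZB per coordinate converges to a scalar ZZB at an explicit signal-to-noise ratio. The convergence holds with or without valley filling, uniformly in the number of hypotheses. The ratio depends on the input only through its Fisher information. When that information is infinite, the bound asymptotically ignores the matrix, in every orthonormal basis. It therefore misses the compressed sensing phase transition. For Gaussian matrices of rate $R$, and mixed inputs whose continuous part has weight $\alpha\in(0,1)$ and an almost everywhere continuous density, it captures at most a fraction $(1-\alpha/R)^+$ of the MMSE as the dimension grows and then the noise vanishes. We also prove that, for any input of finite second moment and any channel, the ZZB with valley filling equals the MMSE only if the ZZB without it does.

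## I. Introduction

The minimum mean squared error (MMSE) can seldom be computed, so Bayesian estimators are usually compared with lower bounds. The Bayesian Cramér-Rao bound [5] is the simplest, but it is informative only for priors of finite Fisher information. The Ziv-Zakai bound (ZZB) [3], which Bell [4] extended to vectors and to $\mathsf M$ hypotheses, is built from error probabilities of tests and needs no smoothness.

Jeong, Dytso and Cardone [1], [2] proved that the ZZB does not even need a density. They showed that it tensorizes over independent coordinates and channels. They also showed that it is tight at low noise for the Gaussian channel $\mathbf Y=\mathbf X+\mathbf N$ whenever the input is a mixture of a continuous and a discrete distribution. Their motivation for mixed inputs is compressed sensing, where one observes $\mathbf Y=A\mathbf X+\mathbf N$.

This raises the question of how far tensorization and low-noise tightness extend to a dense matrix $A$. For large Gaussian matrices the MMSE is well understood. It is given by a scalar problem [8], [9], and it has a phase transition when the measurement rate crosses the weight of the continuous part of the input [6]. To our knowledge, the corresponding limit of the ZZB has not been determined. The obstacle is an inner optimization over $\mathsf M$ high-dimensional shift vectors.

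The closest result is due to Ramasamy, Venkateswaran and Madhow [10]. They show that compression preserves the ZZB, up to a change of signal-to-noise ratio (SNR), if it nearly preserves the distances between all pairs of signals. We assume no such isometry, and we cover regimes in which the signal cannot be recovered.

### A. Contributions and Paper Organization

In Section II, we find the large-dimensional limit of the ZZB for every i.i.d. input of finite variance, under three incoherence and boundedness assumptions on $A$. For Gaussian matrices of rate $R$ and noise level $\eta$, the limit is the scalar ZZB at the SNR $s$ that solves
$$\frac1s=\eta+\frac1R\cdot\frac1{J+s},$$
where $J\in(0,\infty]$ is the Fisher information of one coordinate. When $J=\infty$, the limit does not depend on $R$, and a change of basis cannot restore the dependence.

In Section III, we study tightness. We first answer the question in [1, Sec. III-A] of when the valley-filled bound is exact: for inputs of finite second moment, it is exact precisely when the unfilled bound is. We then show that, in the setting of Section II and at a fixed noise level, the ZZB is asymptotically tight only for Gaussian inputs. Finally, we quantify its failure at low noise for mixed inputs and Gaussian matrices.

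All results concern the ZZB of [1], [4], whose hypotheses are translates of one another. We make no claim about other variants, such as those in [11].

Several tools are classical. The equation above is the Tse-Hanly equation [12] with interferers of power $1/J$. The role of Fisher information in detecting a translation of an i.i.d. sequence goes back to Shepp [13], and Step 2 of Appendix A is Le Cam's local asymptotic normality argument [14].

### B. Notation

Vectors are in boldface, $\mathbf e_i$ is the $i$th standard basis vector, and $[a:b]=\{a,\dots,b\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_{\max}$ is the largest absolute entry. Total variation is $\mathrm{TV}(Q,Q')=\sup_{\mathcal E}|Q(\mathcal E)-Q'(\mathcal E)|$. We write $\mathcal V_t\{f(t)\}=\sup_{u\ge t}f(u)$ for the valley-filling function and $\mathrm{mmse}(\mathbf X|\mathbf Y)=\mathbb E\|\mathbf X-\mathbb E[\mathbf X|\mathbf Y]\|^2$.

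## II. ZZB with Linear Measurements and Its Asymptotics

### A. General ZZB

For finitely many probability measures, the smallest sum of error probabilities of a test between them is
$$\mathrm{err}(Q_k:k\in\mathcal K)=|\mathcal K|-\int\max_k \mathrm dQ_k .$$
We use three elementary properties.

- **P1:** Applying a common Markov kernel to the $Q_k$ cannot decrease $\mathrm{err}$.
- **P2:** Replacing each $Q_k$ by $Q_k'$ changes $\mathrm{err}$ by at most $\sum_k\mathrm{TV}(Q_k,Q'_k)$.
- **P3:** If $\mathcal K$ is partitioned into groups $\mathcal K_g$, then
$$0\le \mathrm{err}(Q_k:k\in\mathcal K)-\sum_g\mathrm{err}(Q_k:k\in\mathcal K_g)\le\sum\mathrm{err}(Q_k,Q_l),$$
where the last sum is over pairs $k<l$ in different groups.

To obtain P3, integrate $0\le\sum_g m_g-\max_g m_g\le\sum_{g<g'}\min(m_g,m_{g'})$, where $m_g$ is the largest density in group $g$.

For a family $\mathcal U=(\mathbf u_k)$ in $\mathbb R^d$, let $\mathsf e(\mathcal U)=\mathrm{err}(P_{\mathbf X-\mathbf u_k,\mathbf Y}:k)$. This quantity is unchanged by a common translation of the $\mathbf u_k$. For a unit vector $\mathbf a$ and $\mathsf M\ge2$, put
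$$\mathsf h(t,\mathbf a,\mathsf M)=\sup\big\{\mathsf e(\mathcal U):\langle\mathbf a,\mathbf u_k\rangle=kt,\ k\in[0:\mathsf M-1]\big\},$$
$$\overline{\mathsf{ZZ}}_{\mathbf a}(\mathsf M)=\int_0^\infty\frac t2\,\mathcal V_t\Big\{\frac{\mathsf h(t,\mathbf a,\mathsf M)}{\mathsf M-1}\Big\}\mathrm dt .$$
Omitting $\mathcal V_t$ defines $\mathsf{ZZ}_{\mathbf a}(\mathsf M)$. The two bounds of [1] are $\overline{\mathsf{ZZ}}=\sum_i\overline{\mathsf{ZZ}}_{\mathbf e_i}$ and $\mathsf{ZZ}=\sum_i\mathsf{ZZ}_{\mathbf e_i}$; see [1, App. D] for this form of $\mathsf h$. By [1, App. A], every estimator $\hat x$ satisfies
$$\mathcal V_t\Big\{\frac{\mathsf h(t,\mathbf a,\mathsf M)}{\mathsf M-1}\Big\}\le\Pr\Big(|\langle\mathbf a,\mathbf X\rangle-\hat x(\mathbf Y)|\ge\frac t2\Big).\tag{1}$$
Hence the sum of $\overline{\mathsf{ZZ}}_{\mathbf a}$ over any orthonormal basis is a lower bound on the MMSE.

### B. Single-Letter Limit

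Let $X\sim P$ have variance $\sigma^2\in(0,\infty)$, and let $\mathbf X\in\mathbb R^d$ have i.i.d. coordinates with law $P$. Except in Proposition 1, the model is
$$\mathbf Y=A\mathbf X+\mathbf N,\qquad\mathbf N\sim\mathcal N(\mathbf 0,\eta I_n),\tag{2}$$
where $A$ is a known $n\times d$ matrix and $\mathbf N$ is independent of $\mathbf X$. A superscript $A$ indicates the matrix when needed. The bijection $(\mathbf x,\mathbf y)\mapsto(\mathbf x,\mathbf y-A\mathbf x)$ shows that
$$\mathsf e^A(\mathcal U)=\mathrm{err}(Q_{\mathbf u_k}:k),\qquad Q_{\mathbf u}=P_{\mathbf X-\mathbf u}\otimes\mathcal N(A\mathbf u,\eta I_n).\tag{3}$$
For the scalar channel $Y=X+N$ with $N\sim\mathcal N(0,1/s)$, we write $\mathsf e_s$ and $\mathsf h_s(t,\mathsf M)$. We denote its two bounds by $\bar{\mathsf z}(s,\mathsf M)$ and $\mathsf z(s,\mathsf M)$, and its MMSE by $\mathsf m(s)$.

The Fisher information of $P$ is
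$$J=\sup\Big\{\frac{(\mathbb E\psi'(X))^2}{\mathbb E\psi(X)^2}:\psi\in C_c^\infty(\mathbb R),\ \mathbb E\psi(X)^2>0\Big\}\in(0,\infty].$$
It is finite if and only if $P$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral [18, Thm. 4.2]. An atom or a jump in the density thus gives $J=\infty$. By rescaling, for every $\lambda\in(0,J)$ there is a $\psi\in C_c^\infty$ with
$$\mathbb E\psi'(X)=\lambda,\qquad\operatorname{Var}\psi(X)\le\lambda.\tag{4}$$

We let $d\to\infty$ with $P$ and $\eta$ fixed, and consider the following assumptions on the matrices.

- **A1:** $\|A^{\mathsf T}A-I\|_{\max}\to0$.
- **A2:** $\kappa=\sup_d\|A\|^2<\infty$.
- **A3:** For each $z>0$ there is a number $g(z)$ with $\|(A^{\mathsf T}A+zI)^{-1}-g(z)I\|_{\max}\to0$.

Under these assumptions $|g(z)-g(z')|\le|z-z'|/(zz')$ and $\frac1{z+\kappa}\le g(z)\le\frac1z-\frac1{z(z+\kappa)}$. Therefore
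$$s(\lambda)=\frac1{\eta\, g(\eta\lambda)}-\lambda$$
is positive and continuous on $(0,\infty)$. We set $s(\infty)=1/\eta$ and $s_\star=s(J)$.

**Theorem 1.** *Assume A1–A3. Then, uniformly in $i\in[1:d]$ and $\mathsf M\ge2$,*
$$\overline{\mathsf{ZZ}}_{\mathbf e_i}(\mathsf M)-\bar{\mathsf z}(s_\star,\mathsf M)\to0,\qquad\mathsf{ZZ}_{\mathbf e_i}(\mathsf M)-\mathsf z(s_\star,\mathsf M)\to0 .$$
*Moreover, $\liminf_d\frac1d\mathrm{mmse}(\mathbf X|\mathbf Y)\ge\mathsf m(s_\star)$.*

*Proof:* See Appendix A. ∎

By *Gaussian matrices of rate $R$* we mean matrices with i.i.d. $\mathcal N(0,1/n)$ entries and $n/d\to R\in(0,\infty)$. All quantities are computed for the realized matrix, so the shifts $\mathcal U$ may depend on it.

**Corollary 1.** *Gaussian matrices of rate $R$ satisfy A1–A3 almost surely, and $s_\star$ is the unique positive solution of*
$$\frac1s=\eta+\frac1R\cdot\frac1{J+s}.\tag{5}$$

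*Proof:* See Appendix B. ∎

**Remark 1.** Under a fourth-moment and a single-crossing condition, and away from discontinuities, the MMSE per coordinate averaged over $A$ tends to $\mathsf m(s)$ for a solution of $1/s=\eta+\mathsf m(s)/R$ [9]. Equation (5) replaces $\mathsf m(s)$ by its Bayesian Cramér-Rao bound $1/(J+s)$. Thus the ZZB treats one coordinate by hypothesis testing, but treats the interference from all the others as the Cramér-Rao bound does. Smoothness of the prior is not needed for the ZZB to hold, but it is needed for the ZZB to detect interference.

### C. Infinite Fisher Information

When $J=\infty$, the limit in Theorem 1 is the value obtained for $A=I_d$. One might try a basis adapted to $A$, for instance one that includes a basis of its null space. The next result shows that the matrix remains invisible.

**Theorem 2.** *Assume $J=\infty$ and A1. Assume also that A2 holds or that $P$ has an atom. Then*
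$$\sup_{\|\mathbf a\|=1}\ \sup_{\mathsf M\ge2}\ \big|\overline{\mathsf{ZZ}}^{A}_{\mathbf a}(\mathsf M)-\overline{\mathsf{ZZ}}^{I_d}_{\mathbf a}(\mathsf M)\big|\to0,$$
*and the same holds without valley filling.*

*Proof:* See Appendix C. ∎

**Example.** Let $P$ have an atom, and let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries with only $n=\lceil\log^2d\rceil$ rows. Then A1 holds almost surely (Appendix B). The ZZB per coordinate is therefore asymptotically that of $d$ direct observations, which is at most $\eta$. On the other hand,
$$\sum_iI(X_i;\mathbf Y)\le I(\mathbf X;\mathbf Y)\le\frac n2\log\Big(1+\frac{\sigma^2\operatorname{tr}A^{\mathsf T}A}{n\eta}\Big)=o(d).$$
By Pinsker's inequality and Lemma 3 in Appendix D, the MMSE per coordinate tends to the prior variance $\sigma^2$, for every $\eta$.

## III. Tightness Analysis

### A. Fixed Noise Level

We call a law on $\mathbb R$ *symmetric unimodal* if, after centering, it is a mixture of an atom at zero and an even density that is non-increasing on $(0,\infty)$. Either part may be absent.

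**Proposition 1.** *Let $\mathbf X\in\mathbb R^d$ have any distribution with finite second moment, and let the channel be arbitrary.*

*(a) If $d=1$, then $\sup_{\mathsf M}\overline{\mathsf{ZZ}}(\mathsf M)$ equals the MMSE if and only if almost every posterior is symmetric unimodal. In that case $\mathsf{ZZ}(\mathsf M)$ equals the MMSE for every $\mathsf M$.*

*(b) For every $d$ and $\mathsf M$, $\overline{\mathsf{ZZ}}(\mathsf M)$ equals the MMSE if and only if $\mathsf{ZZ}(\mathsf M)$ does.*

For densities, sufficiency in (a) is due to Bell [4], and necessity without valley filling is [1, Cor. 1]. Our proof passes through the minimum outage probability, whose integral is a known lower bound on the MMSE [15], [16].

*Proof:* Fix $i$. Let $\epsilon=X_i-\mathbb E[X_i|\mathbf Y]$, let $\nu_{\mathbf y}$ be its conditional law, and let $p(t)=\Pr(|\epsilon|\ge t/2)$. Suppose that $\sup_{\mathsf M}\overline{\mathsf{ZZ}}_{\mathbf e_i}(\mathsf M)=\mathbb E\epsilon^2$. Since $\mathbb E\epsilon^2=\int_0^\infty\frac t2p(t)\mathrm dt$, inequality (1) implies
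$$p(t)=\inf_{\hat x}\Pr(|X_i-\hat x(\mathbf Y)|\ge t/2)\quad\text{for almost every }t .$$
Choose a countable dense set of such $t$. For each of them and each rational $q$, almost every $\mathbf y$ satisfies
$$\nu_{\mathbf y}\big((q-\tfrac t2,q+\tfrac t2)\big)\le\nu_{\mathbf y}\big((-\tfrac t2,\tfrac t2)\big).$$
Otherwise, adding $q$ to the conditional mean on the exceptional set would lower the outage probability.

Fix a $\mathbf y$ for which all these inequalities hold. Put $F_-(a)=\nu_{\mathbf y}((-a,0))$, $F_+(b)=\nu_{\mathbf y}([0,b))$ and $F=F_-+F_+$. Approximating intervals from the inside gives
$$F_-(a)+F_+(b)\le F\big(\tfrac{a+b}2\big),\qquad a,b>0.\tag{6}$$
Adding the inequality with $a$ and $b$ exchanged shows that the monotone function $F$ is midpoint concave, hence concave. So $F$ and its monotone summands $F_\pm$ are locally Lipschitz on $(0,\infty)$. By (6), the function $\delta\mapsto F_-(c-\delta)+F_+(c+\delta)$ is largest at $\delta=0$. Hence $F_-'=F_+'=F'/2$ almost everywhere, and $\nu_{\mathbf y}$ is symmetric unimodal. This proves necessity in (a).

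For sufficiency, a symmetric unimodal $\nu_{\mathbf y}$ and its translate by $t$ have common mass at least $\nu_{\mathbf y}(|x|\ge t/2)$. Also, $\sum_kq_k-\max_kq_k\ge\sum_{k=0}^{\mathsf M-2}\min(q_k,q_{k+1})$ for nonnegative $q_0,\dots,q_{\mathsf M-1}$. Conditioning on $\mathbf Y$ gives $\mathsf h\ge(\mathsf M-1)p$, as required.

For (b), suppose that $\overline{\mathsf{ZZ}}(\mathsf M)$ is tight, so that it is tight in each coordinate. Write $h(t)=\mathsf h(t,\mathbf e_i,\mathsf M)/(\mathsf M-1)$. By the argument above $p$ is convex. It is therefore continuous, and strictly decreasing wherever it is positive. The monotone function $\mathcal V_t\{h(t)\}$ equals $p(t)$ almost everywhere, hence everywhere.

Fix $t$ with $p(t)>0$. There are $t_j\ge t$ and families $\mathcal U_j$, admissible for $t_j$, with $\mathsf e(\mathcal U_j)\to(\mathsf M-1)p(t)$. Since $h(t_j)\le p(t_j)$, we have $t_j\to t$.

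Pass to a subsequence on which each difference of two members of $\mathcal U_j$ either converges or tends to infinity. Group the indices whose differences converge. The pairwise errors between different groups vanish, so by P3 the sum of the group errors also tends to $(\mathsf M-1)p(t)$. Translate each group orthogonally to $\mathbf e_i$ so that it converges. The limits together form a family $\mathcal U$ admissible for $t$.

The function $\mathsf e$ is upper semicontinuous. Indeed, by density in $L^1$ it is an infimum over randomized tests that are continuous in $\mathbf x$, and the error of such a test is continuous in the shifts. Applying this to each group and using P3 gives $\mathsf e(\mathcal U)\ge(\mathsf M-1)p(t)$. Thus $h=p$, and $\mathsf{ZZ}(\mathsf M)$ is tight. The other implication is immediate. ∎

**Remark 2.** By (a), the valley-filled bound is never tight for a discrete scalar input with finite variance and positive MMSE. Taking an uninformative channel removes the support condition from [1, Thm. 4], as anticipated there.

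**Corollary 2.** *In model (2), assume A1–A3. If $P$ is Gaussian, then $\mathsf{ZZ}(2)/\mathrm{mmse}(\mathbf X|\mathbf Y)\to1$. Otherwise,*
$$\limsup_{d\to\infty}\ \sup_{\mathsf M}\frac{\overline{\mathsf{ZZ}}(\mathsf M)}{\mathrm{mmse}(\mathbf X|\mathbf Y)}<1 .$$

*Proof:* For Gaussian $P$, the MMSE per coordinate is $\frac1d\operatorname{tr}(JI+A^{\mathsf T}A/\eta)^{-1}$. This tends to $1/(J+s_\star)$, which equals $\mathsf z(s_\star,2)$ by Proposition 1(a).

In general, Theorem 1 bounds the limit superior by $\sup_{\mathsf M}\bar{\mathsf z}(s_\star,\mathsf M)/\mathsf m(s_\star)$. If this equals one, then almost every scalar posterior is symmetric. That forces $P$ to be Gaussian, a known fact [17] whose proof we recall. The third derivative of $\theta\mapsto\log\int e^{\theta x-s_\star x^2/2}P(\mathrm dx)$ is a posterior third central moment, so it vanishes. Hence $e^{-s_\star x^2/2}P(\mathrm dx)$ is a multiple of a Gaussian law, and $P$ is Gaussian. ∎

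### B. Mixed Distribution at Low Noise

Let $\mathsf{ZZ}^\star$ be the supremum of $\sum_{\mathbf a\in\mathcal B}\overline{\mathsf{ZZ}}_{\mathbf a}(\mathsf M)$ over all $\mathsf M$ and all orthonormal bases $\mathcal B$.

**Theorem 3.** *Let $P=\alpha P_C+(1-\alpha)P_D$ have finite variance, where $0<\alpha\le1$, $P_D$ is discrete, and $P_C$ has a density that is continuous Lebesgue-almost everywhere. Assume $J=\infty$, which is automatic if $\alpha<1$. For Gaussian matrices of rate $R$, the following hold almost surely.*

*(a) Both $\liminf_d\mathsf{ZZ}^\star/d$ and $\limsup_d\mathsf{ZZ}^\star/d$ equal $(\alpha+o(1))\eta$ as $\eta\to0$.*

*(b) If $R<\alpha$, then $\liminf_d\frac1d\mathrm{mmse}(\mathbf X|\mathbf Y)$ is at least a positive constant independent of $\eta$. If $R\ge\alpha$, then*
$$\liminf_{\eta\to0}\liminf_{d\to\infty}\frac{\mathrm{mmse}(\mathbf X|\mathbf Y)}{d\,\eta}\ge\frac{\alpha}{1-\alpha/R},$$
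*where the right-hand side is infinite for $R=\alpha$.*

*Consequently,*
$$\limsup_{\eta\to0}\limsup_{d\to\infty}\frac{\mathsf{ZZ}^\star}{\mathrm{mmse}(\mathbf X|\mathbf Y)}\le\Big(1-\frac\alpha R\Big)^+.\tag{7}$$

Part (b) is a form of the phase transition studied in [6], and we include a short oracle proof. The new point is that $R$ does not appear in (a).

*Proof:* For $A=I_d$, the bound in any basis is at most the MMSE $d\,\mathsf m(1/\eta)$. Theorems 1 and 2 therefore give
$$\mathsf z(1/\eta,2)\le\liminf_d\frac{\mathsf{ZZ}^\star}d\le\limsup_d\frac{\mathsf{ZZ}^\star}d\le\mathsf m(1/\eta).$$
Both ends equal $(\alpha+o(1))\eta$, by [1, Thm. 3] and [7] respectively. This proves (a).

For (b), fix a rational $\beta\in(0,\alpha)$. The density $f$ of $P_C$ agrees almost everywhere with its lower semicontinuous envelope. Hence there is a $\varphi\in C_c^\infty$ with $\varphi^2\le f$ almost everywhere and $\int\varphi^2\ge\beta/\alpha$. The law $P'$ with density $\varphi^2/\int\varphi^2$ has finite Fisher information $J'$, and $P=\beta P'+(1-\beta)P''$ for some law $P''$.

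Reveal the set $\mathcal S$ of coordinates drawn from $P'$, together with the values of all other coordinates. The Bayesian Cramér-Rao bound [5] gives
$$\mathrm{mmse}(\mathbf X|\mathbf Y)\ge\mathbb E_{\mathcal S}\operatorname{tr}\big(J'I+A_{\mathcal S}^{\mathsf T}A_{\mathcal S}/\eta\big)^{-1}.$$
The column submatrices $A_{\mathcal S}$ are Gaussian of rate $R/\beta$. By the Marchenko-Pastur law (Appendix B), Fubini's theorem and Fatou's lemma, $\liminf_d\frac1d\mathrm{mmse}\ge\beta x$. Here $x\in(0,1/J')$ solves $1/x=J'+1/(\eta+\beta x/R)$, or equivalently
$$x\Big[1-\frac\beta R(1-J'x)\Big]=\eta(1-J'x).\tag{8}$$
If $R<\alpha$, choose $\beta>R$. The bracket in (8) is positive, which gives $\beta x>(\beta-R)/J'$. If $R\ge\alpha$, then (8) gives $x\le\eta/(1-\beta/R)$ and hence $x/\eta\to1/(1-\beta/R)$ as $\eta\to0$. Now let $\beta\uparrow\alpha$. ∎

We do not claim equality in (7) in general. It does hold in the following case.

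**Example.** Let $R>1$ and $\alpha=1$, and take $d\to\infty$ and then $\eta\to0$. The error per coordinate of the best linear estimator tends to the solution of (8) with $\beta=1$ and $J'=1/\sigma^2$. The proof of (b) did not use $J=\infty$. Together these show that the MMSE per coordinate is asymptotic to $\eta/(1-1/R)$.

If $J=\infty$, the ratio of the ZZB to the MMSE therefore tends to $1-1/R$. If $J<\infty$, then (5) and [1, Thm. 3] give $\mathsf z(s_\star,2)\sim1/s_\star\sim\eta/(1-1/R)$, and the ratio tends to one. At $R=2$, the ZZB thus captures half of the MMSE for a uniform input, and all of it for any Gaussian smoothing of that input.

## IV. Conclusion

For i.i.d. inputs of finite variance and matrices satisfying A1–A3, the ZZB tensorizes asymptotically, at an SNR that depends on the input only through its Fisher information. Its low-noise tightness for mixed inputs does not carry over to large Gaussian sensing matrices. Under the hypotheses of Theorem 3, the bound has the same leading term on both sides of the phase transition, whatever the basis or the number of hypotheses, and with valley filling included.

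The proofs locate the cause in the use of one family of shifts for all values of the input. The oracle in the proof of Theorem 3 suggests that a useful version for sparse signals should let the shifts depend on the support.

## Appendix A: Proof of Theorem 1

We use Lemmas 1–3 of Appendix D.

Suppose first that $J=\infty$. The limits follow from Theorem 2, which is proved independently, because $\mathsf h^{I_d}(t,\mathbf e_i,\mathsf M)=\mathsf h_{1/\eta}(t,\mathsf M)$ by tensorization [1, Prop. 1]. Revealing all other coordinates gives $\mathrm{mmse}(X_i|\mathbf Y)\ge\mathsf m(\|A\mathbf e_i\|^2/\eta)$. This tends to $\mathsf m(1/\eta)$ by A1 and Lemma 3.

From now on $J<\infty$. Put $G=A^{\mathsf T}A/\eta$. For $\lambda>0$, let $K=(G+\lambda I)^{-1}$ and
$$\mathbf c=K\mathbf e_i/K_{ii},\qquad\mathbf v=\mathbf c-\mathbf e_i,\qquad s_i=1/K_{ii}-\lambda .$$
Then $v_i=0$ and
$$G\mathbf c+\lambda\mathbf v=s_i\mathbf e_i,\qquad\mathbf c^{\mathsf T}G\mathbf c+\lambda\|\mathbf v\|^2=s_i.\tag{9}$$
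By A3, $s_i\to s(\lambda)$ and $\|\mathbf v\|_{\max}\to0$, uniformly in $i$. By (9), $\|\mathbf v\|$ is bounded. We prove the uniform limits below by working along arbitrary sequences of the parameters involved.

**Step 1: Bounded shifts do no better than the scalar problem.** Fix $L$ and $r$. We claim that, uniformly in $i$ and in families $\mathcal U$ of at most $L$ vectors of norm at most $r$,
$$\mathsf e^A(\mathcal U)\le\mathsf e_{s_\star}\big((\theta_k)_k\big)+o(1),\qquad\theta_k=(\mathbf u_k)_i.\tag{10}$$

Take $\lambda\in(0,J)$ and $\psi$ as in (4), and write $s=s(\lambda)$. Under $Q_{\mathbf u}$ the observation is $(\mathbf X',\mathbf N')=(\mathbf X-\mathbf u,\mathbf N+A\mathbf u)$. Define
$$T=\frac{\langle A\mathbf c,\mathbf N'\rangle}\eta+\sum_jv_j\big(\mathbb E\psi(X)-\psi(X_j')\big)+W,$$
where $W$ is an independent centered Gaussian of variance $(\lambda-\operatorname{Var}\psi(X))\|\mathbf v\|^2$. For a constant $C$ depending only on $\psi$, and all $\theta\in\mathbb R$,
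$$|\mathbb E\psi(X)-\mathbb E\psi(X-\theta)-\lambda\theta|\le C\theta^2,\qquad|\operatorname{Var}\psi(X-\theta)-\operatorname{Var}\psi(X)|\le C|\theta|.$$
Together with (9), these give, for $\|\mathbf u\|\le r$,
$$|\mathbb ET-s_iu_i|\le C\|\mathbf v\|_{\max}r^2,\qquad|\operatorname{Var}T-s_i|\le C\|\mathbf v\|_{\max}\|\mathbf v\|\,r .$$
The non-Gaussian summands of $T$ are independent and bounded by $2\|\mathbf v\|_{\max}\sup|\psi|\to0$. By Lindeberg's theorem, the distribution function of $T$ is uniformly within $o(1)$ of that of $\mathcal N(su_i,s)$. Also, $T$ is independent of $X_i'$, because $v_i=0$.

Apply to $(X_i',T)$ the optimal test between the laws $P_{X-\theta_k}\otimes\mathcal N(s\theta_k,s)$. This test maximizes $p_k(X_i')e^{\theta_kT-s\theta_k^2/2}$, where the $p_k$ are densities of the $P_{X-\theta_k}$ with respect to their sum. Break ties in favor of the smallest index. For each value of $X_i'$, every decision region is then an interval in $T$. The sum of the error probabilities is therefore $\mathsf e_s((\theta_k)_k)+o(1)$.

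Finally, $\mathrm{TV}(\mathcal N(\theta\sqrt s,1),\mathcal N(\theta\sqrt{s_\star},1))\le|\theta|\,|\sqrt s-\sqrt{s_\star}|$. By P2, replacing $s$ by $s_\star$ costs at most $Lr|\sqrt s-\sqrt{s_\star}|$. Letting $\lambda\uparrow J$ proves (10).

**Step 2: One direction reproduces the scalar problem.** Now take $\lambda=J$ in (9). Let $S_\theta$ be the law of $\big((X_j-\theta v_j)_{j\ne i},\,\mathbf N+\theta A\mathbf c\big)$, so that $Q_{\theta\mathbf c}=P_{X-\theta}\otimes S_\theta$. We claim that there are laws $\tilde S_\theta$, obtained from $\mathcal N(\theta,1/s_\star)$ by a kernel that does not depend on $\theta$, such that
$$\sup_{i}\sup_{|\theta|\le r}\mathrm{TV}(S_\theta,\tilde S_\theta)\to0\quad\text{for every }r.\tag{11}$$

Let $f$ be the density of $P$, and put $\ell=f'/f$, $b_j=\theta v_j$ and $\zeta_j=\sqrt{f(X_j+b_j)/f(X_j)}-1$. The function $\sqrt f$ has an $L^2$ derivative of squared norm $J/4$, so its translates are differentiable in $L^2$. Hence
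$$\mathbb E\zeta_j=-\tfrac12\big\|\sqrt f(\cdot+b_j)-\sqrt f\big\|_{L^2}^2=-\tfrac J8b_j^2+o(b_j^2),\qquad\mathbb E\big(\zeta_j-\tfrac12b_j\ell(X_j)\big)^2=o(b_j^2).$$
We have $\max_j|b_j|\to0$, and $\sum_jb_j^2$ is bounded. Chebyshev's inequality and the weighted weak law of large numbers then give, under $S_0$,
$$\sum_j\zeta_j=\tfrac12\sum_jb_j\ell(X_j)-\tfrac J8\sum_jb_j^2+o_P(1),\qquad\sum_j\zeta_j^2=\tfrac J4\sum_jb_j^2+o_P(1).$$
Since $\mathbb E\ell(X)^2<\infty$, we also have $\max_j|\zeta_j|=o_P(1)$.

Let $\Lambda_\theta$ be the density of the absolutely continuous part of $S_\theta$ with respect to $S_0$. Expand $2\log(1+\zeta_j)$, include the Gaussian factor, and use (9). The result is
$$\log\Lambda_\theta=\theta\Delta-\frac{\theta^2s_\star}2+o_P(1),\qquad\Delta=\sum_jv_j\ell(X_j)+\frac{\langle A\mathbf c,\mathbf N\rangle}\eta .$$
By Lindeberg's theorem, $\Delta$ converges in law to $\mathcal N(0,s_\star)$. Its law has no atoms, since $(G\mathbf c)_i=s_i>0$ for large $d$ implies $A\mathbf c\neq\mathbf 0$. The quantile transform thus gives a function $\tilde\Delta$ of $\Delta$ that is exactly $\mathcal N(0,s_\star)$ and satisfies $\tilde\Delta-\Delta=o_P(1)$.

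Let $\tilde S_\theta$ have density $\tilde\Lambda_\theta=e^{\theta\tilde\Delta-\theta^2s_\star/2}$ with respect to $S_0$. For this family, $\tilde\Delta/s_\star$ is sufficient and has law $\mathcal N(\theta,1/s_\star)$, which provides the kernel. The ratio $\Lambda_\theta/\tilde\Lambda_\theta$ tends to one in probability, and $\tilde\Lambda_\theta$ has bounded second moment. Hence $\mathrm{TV}(S_\theta,\tilde S_\theta)=\mathbb E_{S_0}(\tilde\Lambda_\theta-\Lambda_\theta)^+\to0$, which is (11).

**Step 3: Any number of hypotheses.** Fix $L$, $\varepsilon>0$ and $0<t_0<t_1$. Let $t\in[t_0,t_1]$, and put $\gamma=L\varepsilon+4\sigma^2/(Lt_0^2)$.

Split any family admissible for $(t,\mathbf e_i)$ into clusters as in Lemma 1. After translation, each cluster satisfies (10) with $r=2\sigma L/\sqrt\varepsilon$. Summing over the clusters, and applying the left inequality of P3 to the scalar problem, gives
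$$\mathsf h^A(t,\mathbf e_i,\mathsf M)\le\mathsf h_{s_\star}(t,\mathsf M)+\mathsf M(\gamma+o(1)).$$

For the reverse inequality, choose $\mathbf u_k=kt\mathbf c$ and split the indices into consecutive blocks of length $L$. Translate each block to the origin and use (11) with $r=Lt_1$. By P1 and P2, its error is at least that of the corresponding scalar block, minus $o(1)$. Now apply P3 to the vector problem, and Lemma 1 with $\varepsilon=0$ to the scalar problem. This gives
$$\mathsf h^A(t,\mathbf e_i,\mathsf M)\ge\mathsf h_{s_\star}(t,\mathsf M)-\mathsf M(\gamma+o(1)).$$

The $o(1)$ terms do not depend on $i$, $t$ or $\mathsf M$. Divide by $\mathsf M-1\ge\mathsf M/2$, and let $d\to\infty$, $\varepsilon\to0$ and $L\to\infty$, in this order. Lemma 2 then gives both limits in the theorem.

**Step 4: The MMSE.** Let $\mathbf V=\big((X_j-X_iv_j)_{j\ne i},\,\mathbf N+X_iA\mathbf c\big)$. Since $\mathbf Y=A(\mathbf X-X_i\mathbf c)+(\mathbf N+X_iA\mathbf c)$ is a function of $\mathbf V$, we have $\mathrm{mmse}(X_i|\mathbf Y)\ge\mathrm{mmse}(X_i|\mathbf V)$.

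Given $X_i=\theta$, the law of $\mathbf V$ is $S_\theta$. By (11), replacing $S_\theta$ with $\tilde S_\theta$ changes the joint law by $o(1)$ in total variation. The new channel is a degraded version of the scalar channel at SNR $s_\star$. Lemma 3 therefore gives $\mathrm{mmse}(X_i|\mathbf V)\ge\mathsf m(s_\star)-o(1)$, uniformly in $i$. ∎

## Appendix B: Proof of Corollary 1

We use two standard almost sure limits [19]. First, $\|A\|\to1+R^{-1/2}$, which gives A2. Second, the spectral distribution of $A^{\mathsf T}A$ converges to the Marchenko-Pastur law $\mu$, whose transform $g(z)=\int(x+z)^{-1}\mu(\mathrm dx)$ satisfies
$$\frac1{g(z)}-z=\frac1{1+g(z)/R}.\tag{12}$$

The entries of a symmetric matrix are determined by its quadratic form at the $O(d^2)$ unit vectors $\mathbf w$ of the form $\mathbf e_j$ or $(\mathbf e_j\pm\mathbf e_k)/\sqrt2$. For each of them, $n\|A\mathbf w\|^2$ is chi-squared with $n$ degrees of freedom. A union bound and the Borel-Cantelli lemma give A1 whenever $n/\log d\to\infty$.

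The law of $B=(A^{\mathsf T}A+zI)^{-1}$ is invariant under orthogonal conjugation. Thus $\mathbf w^{\mathsf T}B\mathbf w-\frac1d\operatorname{tr}B$ has the same law as it would for an independent $\mathbf w$ uniform on the sphere. On the sphere, this function of $\mathbf w$ has mean zero and Lipschitz constant at most $2/z$. By concentration of measure, any fixed deviation has probability exponentially small in $d$. This proves A3 for rational $z$, and the resolvent identity extends it to all $z>0$.

For $J<\infty$, put $z=\eta J$ in (12) and use $\eta g(\eta J)=1/(J+s_\star)$ to obtain (5). For $J=\infty$, (5) is the definition of $s_\star$. The solution is unique because $\eta s+s/(R(J+s))$ is strictly increasing in $s$. ∎

## Appendix C: Proof of Theorem 2

Fix $\varepsilon>0$, and let $\rho$ be as in Appendix D. Put $\mathcal C=\{\mathbf u:\rho(\mathbf u)\ge\varepsilon\}$ and $D=A^{\mathsf T}A-I$. By (14), the vectors in $\mathcal C$ have norm at most $r=2\sigma/\sqrt\varepsilon$. We first show that
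$$\sup_{\mathbf u,\mathbf u'\in\mathcal C}|\mathbf u^{\mathsf T}D\mathbf u'|\to0.\tag{13}$$

We use the following consequence of Chebyshev's inequality. If a statistic has variance at most $V$ under both $P_{\mathbf X}$ and $P_{\mathbf X-\mathbf u}$, and its two means differ by at least $b>0$, then $\rho(\mathbf u)\le8V/b^2$.

For $\delta>0$, split $\mathbf u\in\mathcal C$ as $\mathbf u=\check{\mathbf u}+\hat{\mathbf u}$, where $\check{\mathbf u}$ keeps the entries of absolute value at most $\delta$. Then $\|\hat{\mathbf u}\|_1\le r^2/\delta$.

*Suppose A2 holds.* Since $J=\infty$, (4) is available for every $\lambda>0$. Choose $\delta$ such that, for $|\theta|\le\delta$,
$$\theta\,\mathbb E[\psi(X)-\psi(X-\theta)]\ge\lambda\theta^2/2,\qquad\operatorname{Var}\psi(X-\theta)\le2\lambda .$$
For the statistic $\sum_j\check u_j\psi(x_j)$ we may take $b=\lambda\|\check{\mathbf u}\|^2/2$ and $V=2\lambda\|\check{\mathbf u}\|^2$. Hence $\|\check{\mathbf u}\|^2\le64/(\lambda\varepsilon)$, and
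$$|\mathbf u^{\mathsf T}D\mathbf u'|\le\frac{r^4}{\delta^2}\|D\|_{\max}+\frac{16r(\kappa+1)}{\sqrt{\lambda\varepsilon}} .$$
Letting $d\to\infty$ and then $\lambda\to\infty$ gives (13).

*Suppose $P(\{x_0\})=p>0$.* Choose $\delta$ such that $P(\{x_0+\theta\})\le p/2$ for $0<|\theta|\le\delta$. Let $k$ be the size of the support of $\check{\mathbf u}$, and count the indices $j$ in this support with $x_j=x_0$. For this statistic we may take $b=kp/2$ and $V=k/4$, so $k\le8/(\varepsilon p^2)$. Thus $\|\mathbf u\|_1$ is bounded on $\mathcal C$, independently of $d$, and A1 gives (13).

Now fix $L$ and split any family admissible for $(t,\mathbf a)$ into clusters as in Lemma 1. The clusters do not depend on the matrix. After translation, every vector in a cluster is a sum of at most $L$ elements of $\mathcal C$. By (13), the Gram matrices of $(A\mathbf u_k)_k$ and of $(\mathbf u_k)_k$ are bounded and differ by $o(1)$, uniformly over clusters.

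A Gaussian shift family with covariance $\eta I$, whose means have Gram matrix $\Gamma$, is equivalent to $(\mathcal N(\Gamma^{1/2}\mathbf e_k,\eta I))_k$ through kernels in both directions. The square root is uniformly continuous on bounded sets of positive semidefinite matrices of size at most $L$. By (3), P1 and P2, the values of $\mathsf e^A$ and $\mathsf e^{I_d}$ on a cluster therefore differ by $o(1)$. Lemma 1 yields
$$|\mathsf h^A(t,\mathbf a,\mathsf M)-\mathsf h^{I_d}(t,\mathbf a,\mathsf M)|\le\mathsf M\Big(L\varepsilon+\frac{4\sigma^2}{Lt^2}+o(1)\Big),$$
where $o(1)$ does not depend on $t$, $\mathbf a$ or $\mathsf M$. Divide by $\mathsf M-1$, let $d\to\infty$, $\varepsilon\to0$ and $L\to\infty$, and apply Lemma 2. ∎

## Appendix D: Ancillary Lemmas

Let $\rho(\mathbf u)=\mathrm{err}(P_{\mathbf X},P_{\mathbf X-\mathbf u})$, so that $\rho(-\mathbf u)=\rho(\mathbf u)$. For a unit vector $\mathbf a$, the variable $\xi_{\mathbf a}=\langle\mathbf a,\mathbf X-\mathbb E\mathbf X\rangle$ has variance $\sigma^2$. Thresholding $\langle\mathbf a,\mathbf x\rangle$ halfway between its two means gives the first inequality below. The second follows by taking $\mathbf a=\mathbf u/\|\mathbf u\|$:
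$$\rho(\mathbf u)\le\Pr\big(|\xi_{\mathbf a}|\ge|\langle\mathbf a,\mathbf u\rangle|/2\big),\qquad\rho(\mathbf u)\le\frac{4\sigma^2}{\|\mathbf u\|^2}.\tag{14}$$

**Lemma 1.** *Let $\langle\mathbf a,\mathbf u_k\rangle=kt$ for $k\in[0:\mathsf M-1]$, let $L\ge1$ be an integer, and let $\varepsilon\ge0$. Cut the indices into consecutive blocks of length $L$, the last possibly shorter. Within each block, join $k$ and $l$ if $\rho(\mathbf u_k-\mathbf u_l)\ge\varepsilon$. Call the connected components $\mathcal U_g$ clusters. Then, for every channel,*
$$0\le\mathsf e(\mathcal U)-\sum_g\mathsf e(\mathcal U_g)\le\mathsf M\Big(L\varepsilon+\frac{4\sigma^2}{Lt^2}\Big).$$
*If $\varepsilon>0$, each cluster has diameter at most $2\sigma L/\sqrt\varepsilon$.*

*Proof:* By P1 and P3, it suffices to bound the sum of $\rho(\mathbf u_k-\mathbf u_l)$ over pairs in different clusters. Pairs in a common block contribute at most $\mathsf ML\varepsilon$. There are at most $\mathsf M/L$ cuts, and each separates at most $j$ pairs with $l-k=j$. By (14), the contribution of one cut is at most
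$$\sum_{j\ge1}j\Pr(2|\xi_{\mathbf a}|/t\ge j)\le\mathbb E\lfloor2|\xi_{\mathbf a}|/t\rfloor^2\le4\sigma^2/t^2 .$$
The diameter bound follows from the second inequality in (14). ∎

**Lemma 2.** *Consider two sequences of models of the form (2) with the same $P$, each with its own dimensions, noise levels and unit vectors $\mathbf a$, and with a common sequence of integers $\mathsf M\ge2$. Suppose the difference of their functions $\mathsf h/(\mathsf M-1)$ tends to zero uniformly on compact subsets of $(0,\infty)$. Then the differences of their values of $\overline{\mathsf{ZZ}}_{\mathbf a}$ and of $\mathsf{ZZ}_{\mathbf a}$ tend to zero.*

*Proof:* By (1) with a constant estimator, each function and its valley-filled version are at most $\Pr(|\xi_{\mathbf a}|\ge t/2)\le4\sigma^2/t^2$. The convergence is therefore uniform on every half-line $[t_0,\infty)$ with $t_0>0$, and valley filling preserves this.

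The integrals over $(0,t_0)$ are at most $t_0^2/4$, and those over $(t_1,\infty)$ are at most $\mathbb E(\xi_{\mathbf a}^2-t_1^2/4)^+$. It remains to check that the $\xi_{\mathbf a}^2$ are uniformly integrable over all $d$ and $\mathbf a$. Write $X-\mathbb EX=U+U'$, where $U$ is centered and bounded and $\operatorname{Var}U'$ is arbitrarily small. Then $\xi_{\mathbf a}$ is the sum of a variable with fourth moment at most $3\|U\|_\infty^4$ and a centered variable with variance $\operatorname{Var}U'$. ∎

**Lemma 3.** *Among joint laws of $(X,V)$ with $X\sim P$, the quantity $\mathrm{mmse}(X|V)$ is uniformly continuous in total variation, with a modulus that depends only on $P$.*

*Proof:* Let $X^{(b)}$ be $X$ clipped to $[-b,b]$. Replacing $X$ by $X^{(b)}$ changes $\sqrt{\mathrm{mmse}}$ by at most $(\mathbb E(X-X^{(b)})^2)^{1/2}$, which tends to zero as $b\to\infty$. For $X^{(b)}$, only estimators with values in $[-b,b]$ are needed. Its MMSE therefore changes by at most $4b^2$ times the total variation distance. ∎
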